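# Precision of Causal Effect Estimators and Evidence for an Edge: An Equivalence for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for a predictor of the outcome can cost precision when data are limited. For a v-structure of three binary variables, Kuipers and Moffa found that adjustment starts to pay at about the point where the edge from the covariate becomes detectable. We show that a general equivalence between estimation and testing lies behind this. Take a binary exposure and outcome, a back-door set with finitely many strata, and further covariates of any type and dimension which are independent of the exposure within strata. Assume that outcome probabilities and allocation fractions stay away from 0 and 1. Then every unbiased estimator of the two interventional probabilities can be converted into an exact test for the edge, and every exact test into an unbiased estimator, with observations saved and expected log evidence exchanged at a constant rate. The conversions enlarge the sample by a chosen fraction, on which the rate depends. They hold at every sample size and for all such distributions at once. For the risk difference, the second conversion requires additive covariate effects. For the v-structure with weak additive effects we also find the sharp rate. Under any prior on the covariate effect, the best unbiased estimator saves about $2\varrho\,\mathrm dB/\mathrm d\log N$ observations, up to a small shift in the sample size $N$. Here $B$ is the expected log Bayes factor and $\varrho$ is explicit.

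## 1. Introduction

A causal diagram usually offers several valid adjustment sets for the effect of an exposure $X$ on an outcome $Y$. To leading order in the sample size $N$, the best one can be read from the graph (Henckel et al., 2022; Rotnitzky and Smucler, 2020). One of the two steps behind this result is that adding covariates $Z$ to an adjustment set $W$ never increases the asymptotic variance if $X\perp Z\mid W$.

Kuipers and Moffa (2022) showed that this step fails at finite $N$. For the binary v-structure $X\to Y\leftarrow Z$ they compared the raw estimator $R$, which ignores $Z$, with the estimator $M$, which marginalises over it. They found that $M$ wins only when the effect of $Z$ exceeds a threshold of order $N^{-1/2}$. The AIC detects the edge $Z\to Y$ on average at a threshold of the same order, though generally not at the same value. They left open how structure learning and the precision of causal estimates are related more widely.

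Later work has treated finite-sample selection of adjustment sets in linear Gaussian models (Rutsch et al., 2025), higher-order expansions for regression adjustment (Kelley and Wager, 2026), and the first-order gain available for binary endpoints (Hammerschmied et al., 2026). These results concern particular estimators or the limit $N\to\infty$. They do not say what *any* estimator can extract from covariates which are too complex to be learned well from the data at hand.

The closest general results connect adjustment with prediction. Out-of-sample predictions give unbiased adjusted estimators (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018), and Spiess (2018) showed that unbiased estimators in experiments can be represented in this way. Predictions also give independence tests (Podkopaev and Ramdas, 2023). In learning theory, tests can be turned back into learners at polynomial cost (Vadhan, 2017; Kothari and Livni, 2018). The effect seen by Kuipers and Moffa, however, is worth only a few observations. To explain it we need reductions which lose neither a power of $N$ nor an additive constant.

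We give such reductions in both directions for binary outcomes with probabilities bounded away from 0 and 1 (Theorem 1). They need no assumption on the dimension or distribution of $Z$, or on the smoothness of its effect. Bounds on the evidence available for an edge therefore become bounds on the precision available from it, and conversely. For the v-structure with weak additive effects we obtain the exact exchange rate (Theorem 6). We then derive a sharp sample size threshold in an example where the parents of $Y$ have to be found.

## 2. Causal Estimates and Edge Tests for a Binary Outcome

Let $X$ and $Y$ be binary nodes of a causal DAG, and let $W$ be a back-door set with finitely many values. Let $Z$ be further covariates, with values in any standard Borel space, such that $X\perp Z\mid W$. For instance $W$ may be the parents of $X$ and $Z$ any other non-descendants of $X$. The v-structure is the case $W=\emptyset$.

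We condition on the observed values of $(W,X)$. Each *cell* $c=(w,x)$ then contains $n_c$ independent observations $O=(Z,Y)$, with

$$Z\sim\nu_w,\qquad p(Y=1\mid Z=z)=\mu_c(z)=q_c+f_c(z),\qquad \int f_c\,\mathrm d\nu_w=0 .$$

Write $\mathcal P$ for the set of all such laws, $N_w=n_{w0}+n_{w1}$ and $N=\sum_wN_w$. We fix $\kappa\in(0,\frac12]$ and assume throughout that $n_{wx}\ge\kappa N_w>0$. Let $\mathcal P_\kappa$ contain the laws with $\kappa\le\mu_c\le1-\kappa$.

A law is *null* if every $f_c$ vanishes, so that $Y\perp Z\mid X,W$. In the v-structure this is the absence of the edge $Z\to Y$, and we speak of "the edge" in the general case too. A law is *additive* if $f_{w0}=f_{w1}$ for all $w$, as in the parametrisation of Kuipers and Moffa.

### 2.1 The Gain over Raw Conditionals

The interventional probabilities, standardised to the observed distribution of $W$, and their difference are

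$$\theta_x=\sum_w\frac{N_w}{N}\,q_{wx},\qquad F=\theta_1-\theta_0 .$$

Our target $\theta$ is either the pair $(\theta_0,\theta_1)$ or $F$. The raw estimator $R$ replaces each $q_c$ by the observed frequency in its cell. The *gain* of an estimator $T$ at $P$ is

$$\mathcal G(T,P)=N^2\big(E_P|R-\theta|^2-E_P|T-\theta|^2\big).$$

The error of $R$ is of order $1/N$, so up to a factor depending on $\kappa$ the gain counts observations saved. *Unbiased* means unbiased on all of $\mathcal P$.

A biased estimator can gain without using $Z$, by shrinking towards a lucky guess. We keep track of this separately. For a scalar target $\sum_c\lambda_cq_c$, let $b$ be the bias of $T$, and let $\partial_cb$ be its derivative when $\mu_c$ is shifted by a constant. The *shrinkage term* is

$$\mathcal S(T,P)=-N^2\Big(b^2+2\sum_c\frac{\lambda_c}{n_c}\,q_c(1-q_c)\,\partial_cb\Big).$$

For the pair we add the terms of the two coordinates. Unbiased estimators have $\mathcal S=0$.

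### 2.2 The Evidence for the Edge

An *exact test* is a statistic $\Lambda\ge0$ whose average over all permutations of the outcomes within cells is at most 1, for every data set. It is an e-value for the null laws (Vovk and Wang, 2021; Grünwald et al., 2024), so rejecting when $\Lambda\ge1/\alpha$ has level $\alpha$. Its *evidence* at $P$ is

$$\mathcal E(\Lambda,P)=E_P\log\Lambda .$$

This plays the role of the expected score difference used by Kuipers and Moffa.

Any non-negative score becomes an exact test when divided by its permutation average. If the score has mean at most 1 under null laws, this costs at most $\frac12\log(5/\kappa)$ of evidence per cell on $\mathcal P_\kappa$ (Appendix D).

### 2.3 The Equivalence

For $\varepsilon\in(0,1]$ put $e_w=\lceil\varepsilon N_w\rceil$. The *enlarged sample* has $n_c^+=n_c+3e_w$ observations in cell $c=(w,x)$. The target and the factor $N^2$ are unchanged, and gains on the enlarged sample are measured against the raw estimator of that whole sample.

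**Theorem 1.** *Fix the cell sizes, $\kappa$ and $\varepsilon$.*

*(a) For every estimator $T$ of $(\theta_0,\theta_1)$ or of $F$ there is an exact test $\Lambda$ on the enlarged sample such that*

$$\mathcal E(\Lambda,P)\ \ge\ \frac{\varepsilon^2\kappa^3}{4}\,\big(\mathcal G(T,P)-\mathcal S(T,P)\big)$$

*for all $P\in\mathcal P_\kappa$ at which $T$ has finite variance.*

*(b) For every exact test $\Lambda$ there is an unbiased estimator $T$ of $(\theta_0,\theta_1)$ on the enlarged sample such that*

$$\mathcal G(T,P)\ \ge\ \frac{\varepsilon\kappa^3}{44}\,\mathcal E(\Lambda,P)$$

*for all $P\in\mathcal P_\kappa$. There is also an unbiased estimator of $F$ satisfying this bound for all additive $P\in\mathcal P_\kappa$.*

Neither construction depends on $P$. The inequalities also hold where their right sides are negative, so they transfer costs as well as benefits. The constants do not involve $N$, the number of strata or the covariate space.

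Some restriction is needed for $F$ in (b). In a v-structure with equal arms and $f_0=-f_1$, no unbiased estimator of $F$ improves on $R$, however strong the edge (Appendix A).

### 2.4 Pair Scores

Both conversions pass through the same object. A *pair score* assigns to each cell a function $\delta_c(z,z')=-\delta_c(z',z)$, computed from training data. It indicates which of two individuals is at higher risk. With $Z,Z'\sim\nu_w$ independent of each other and of the training data, define

$$L_c(\delta_c)=E\big[\delta_c(Z,Z')\{f_c(Z)-f_c(Z')\}\big],\qquad Q_c(\delta_c)=E\big[\delta_c(Z,Z')^2\big],$$

$$\mathcal A(\delta,P)=\sum_{c=(w,x)}N_w\big(L_c-\tfrac12Q_c\big).$$

**Lemma 2.** *Given a pair score, the following bounds hold whenever the $Q_c$ are finite.*

*(i) With $2e_w$ further observations per cell there is an exact test with $\mathcal E\ge\varepsilon\mathcal A$.*

*(ii) If the score is bounded and trained on the original sample, there is an unbiased estimator of $(\theta_0,\theta_1)$ on the enlarged sample with $\mathcal G\ge\varepsilon\mathcal A/11$. The same holds for $F$ at additive laws.*

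**The test.** Group the new observations of each cell into $e_w$ pairs. For each pair put

$$u=t_w\,\delta_c(Z,Z')(Y-Y'),\qquad t_w=\varepsilon N_w/e_w\le1,$$

and let $\Lambda=\prod e^u/\cosh u$, a standard test of symmetry (Vovk and Wang, 2024). Swapping the outcomes in a pair changes the sign of $u$. Hence $\Lambda$ averages to 1 over these swaps, and so over all permutations within cells. Since $\log\cosh u\le u^2/2$,

$$\mathcal E\ge\sum_ce_w\big(t_wL_c-\tfrac12t_w^2Q_c\big)\ge\varepsilon\mathcal A .$$

**The estimator.** Pair the $r_w=3e_w$ new observations of cell $(w,0)$ with those of cell $(w,1)$. With $a=\varepsilon/11$, set

$$T_x=R_x-\sum_w\frac{a\,n^+_{wx}}{Nr_w}\sum_{j=1}^{r_w}\delta_{wx}(Z_{w,x,j},Z_{w,1-x,j}).$$

The two arguments are independent with the same law. Given the training data, the summands are therefore independent with mean zero, and $T_x$ is unbiased. The covariance of a summand with $Y_{w,x,j}$ is $L_{wx}/2$, so

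$$\mathcal G=\sum_c\Big(aN_wL_c-\frac{a^2(n_c^+)^2}{r_w}Q_c\Big)\ge a\mathcal A .$$

Here we used $n_c^+\le4N_w$ and $r_w\ge3\varepsilon N_w$.

For $F$, let $\bar\delta_w=(\delta_{w0}+\delta_{w1})/2$ and $h_w=(1/n_{w0}^++1/n_{w1}^+)^{-1}\le2N_w$. Subtract from $R$ the quantity

$$\sum_w\frac{2ah_w}{Nr_w}\sum_{j=1}^{r_w}\bar\delta_w(Z_{w,1,j},Z_{w,0,j}).$$

At an additive law the same calculation gives $\mathcal G\ge\sum_c(aN_wL_c-2a^2h_w^2Q_c/r_w)\ge a\mathcal A$. ∎

The main work is to extract a pair score from an arbitrary estimator or test.

**Lemma 3.** *Let $T$ estimate $\sum_c\lambda_cq_c$, where $|\lambda_{wx}|\le N_w/N$. There is a pair score, trained on $n_c+e_w$ observations per cell, with $\mathcal A\ge\frac12\varepsilon\kappa^3(\mathcal G-\mathcal S)$ at every $P\in\mathcal P_\kappa$ where $T$ has finite variance.*

**Lemma 4.** *For every exact test there is a bounded pair score, trained on the original sample, with $\mathcal A\ge\frac14\kappa^3\mathcal E$ on $\mathcal P_\kappa$.*

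The first score records how the estimator reacts when one covariate value is changed (Appendix A). An estimator of small variance can still react strongly to each observation, so we first average it over subsamples. The second score comes from the predictions which the test implicitly makes as outcomes are revealed one at a time (Appendix B).

**Proof of Theorem 1.** Lemmas 4 and 2(ii) give (b). For a scalar target, Lemmas 3 and 2(i) give a test with $\mathcal E\ge\frac12\varepsilon^2\kappa^3(\mathcal G-\mathcal S)$. The geometric mean of two exact tests is exact, because it is at most their arithmetic mean. For the pair we take the geometric mean of the tests for $\theta_0$ and $\theta_1$. For $F$ we take the geometric mean with the constant 1. ∎

### 2.5 The Best Attainable Gain

Let $\Pi$ be a prior on $\mathcal P_\kappa$, supported on additive laws if the target is $F$. Let $G$ be the supremum of the prior mean gain over unbiased estimators.

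Write $P_\Pi$ for the marginal law of the data, and $P_\Pi^\circ$ for its law after the outcomes are shuffled within cells. Then $\mathrm dP_\Pi/\mathrm dP_\Pi^\circ$ is the Bayes factor for the edge, conditional on the covariates and the outcome total of each cell. Its expected logarithm is

$$B^\circ=\mathrm{KL}(P_\Pi\,\|\,P_\Pi^\circ).$$

This Bayes factor is an exact test. By Gibbs' inequality no exact test has larger prior mean evidence. Averaging Theorem 1 over the prior gives the first part of the next statement, in which $+$ marks the enlarged sample. The second part is proved in Appendix D.

**Corollary 5.** *For every such prior,*

$$G\le\frac{4}{\varepsilon^2\kappa^3}\,B^{\circ+},\qquad G^+\ge\frac{\varepsilon\kappa^3}{44}\,B^\circ .$$

*Suppose also that under $\Pi$ each $\mu_c$ includes its own constant shift, independent of everything else, whose density is $C^1$ and compactly supported with Fisher information $I<\infty$. Then the upper bound holds for all estimators, biased or not, after adding $(2+I/8)/\kappa^2$ per cell.*

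## 3. Behaviour for Weak Effects

For weak effects the constants can be made sharp. We return to the v-structure, with $n$ blocks of $r_0$ unexposed and $r_1$ exposed individuals. Thus $N=n(r_0+r_1)$, and the exposed fraction is $p=r_1/(r_0+r_1)$.

Fix any covariate law $\nu$ and any $q_0,q_1\in[\kappa,1-\kappa]$, and put $\sigma_x^2=q_x(1-q_x)$. Let

$$\mu_x=q_x+f,\qquad\int f\,\mathrm d\nu=0,\qquad|f|\le\omega\le\kappa/2,$$

with an arbitrary prior on the function $f$. No relation between $\omega$ and $N$ is imposed.

Let $B_n$ be the expected log Bayes factor of this prior against $f=0$, and let $\Delta B_n=B_{n+1}-B_n$. The largest number of observations which can be saved in estimating $F$ is

$$H_n=\sup_{T\text{ unbiased}}N\Big(1-\frac{E_\Pi V[T]}{V[R]}\Big).$$

**Theorem 6.** *There is a constant $A$, depending only on $\kappa,r_0,r_1$, with the following property. Suppose $\omega^2\le\varepsilon\le\frac12$ and $\varepsilon n\ge4$, and put $\Gamma=1+A(\varepsilon+\omega/\sqrt\varepsilon)$. Then*

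$$\Gamma^{-1}\,2\varrho\,n\,\Delta B_{\lfloor(1-\varepsilon)n\rfloor}\ \le\ H_n\ \le\ \Gamma\,2\varrho\,n\,\Delta B_{\lceil(1+\varepsilon)n\rceil},\qquad \varrho=\frac{\sigma_0^2\sigma_1^2}{\{p\sigma_0^2+(1-p)\sigma_1^2\}^2}.$$

The proof is in Appendix C. As $\omega\to0$ and $n\to\infty$ we may let $\varepsilon\to0$ with $\Gamma\to1$, uniformly over covariate spaces and priors. In this sense

$$\text{observations saved}\ \approx\ 2\varrho\,\frac{\mathrm dB}{\mathrm d\log N},$$

and $\varrho=1$ when the two arms have equal variance. The relation is reminiscent of the one between mutual information and mean squared error in Gaussian channels (Guo et al., 2005). Here, though, the information concerns the edge $Z\to Y$, while the error concerns the effect of $X$.

**A covariate with many levels.** Let $Z$ be uniform on an even number $K$ of levels, grouped in pairs. On each pair let $f=\pm(C,-C)$, with independent fair signs and $0<C\le\kappa/2$. By (C.2) with $\varepsilon=\frac12$, the order of $H_n$ for $n\ge8$ is determined by $NC^2E[\bar\tau^2]$, where $\bar\tau$ is the posterior mean of one sign $\tau$.

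The data carry information $O(NC^2/K)$ about $\tau$, so Pinsker's inequality gives $E[\bar\tau^2]=O(\min\{1,NC^2/K\})$. For the reverse bound, let $U$ be the sum of $Y-q_X$ over the first level of the pair minus the sum over the second. With $t=2NC^2/K$,

$$E[\bar\tau^2]\ge\frac{E[\tau U]^2}{E[U^2]}\ge\frac{t}{1+t}.$$

Hence

$$H_n\asymp\min\{NC^2,\ N^2C^4/K\}.$$

For $K=2$ the saving reaches order one at $C\asymp N^{-1/2}$, the scale found by Kuipers and Moffa. For large $K$ it does so at $C\asymp K^{1/4}N^{-1/2}$. This is well before a fixed fraction of $f$ can be learned, which requires $C\gtrsim K^{1/2}N^{-1/2}$.

## 4. Implications for structure learning

Kuipers and Moffa found a range of edge strengths which the AIC detects on average, but where $R$ still beats $M$. That comparison fixes one score and one estimator. When evidence is measured by exact tests and the estimator may be chosen, Theorem 1 leaves no such range among additive laws in $\mathcal P_\kappa$, apart from the enlargement of the sample. Wherever a test has positive evidence, its estimator beats $R$. Wherever an unbiased estimator beats $R$, its test has positive evidence.

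**Searching over structures.** Let $\Lambda_1,\Lambda_2,\dots$ be exact tests, for example one for each candidate parent set of $Y$. Take positive weights $\pi_j$ with sum $\alpha<1$. Then $1-\alpha+\sum_j\pi_j\Lambda_j$ is an exact test, and it is at least as large as each of its terms. Theorem 1(b) gives the following.

**Corollary 7.** *A single unbiased estimator on the enlarged sample satisfies*

$$\mathcal G(T,P)\ge\frac{\varepsilon\kappa^3}{44}\max\Big\{\log(1-\alpha),\ \sup_j\big[\mathcal E(\Lambda_j,P)+\log\pi_j\big]\Big\}$$

*for all $P\in\mathcal P_\kappa$, with $P$ additive if the target is $F$.*

However many structures are searched, the worst loss can thus be held to any chosen fraction of one observation.

**A sharp threshold.** Take a v-structure with equal arms, $Z$ uniform on $\{-1,1\}^d$, and

$$\mu_x(z)=q_x+C\prod_{j\in S}z_j,$$

where $S$ is a uniformly random set of $s\ge1$ coordinates. Keep $q_0,q_1$ and $C\ne0$ fixed, with these laws in $\mathcal P_\kappa$. Let $\mathcal I=I(Z;Y\mid X,S)$ be the information per observation, and let $m=\binom ds\to\infty$.

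Write $\ell_S$ for the likelihood ratio of $S$ against $C=0$, and $B=E\log(m^{-1}\sum_{S'}\ell_{S'})$. For $S'\ne S$, the product over $S'$ is a fair sign independent of $Y$ and of the product over $S$. So $E[\ell_{S'}\mid\ell_S]=1$. Keeping one term for the lower bound, and using Jensen's inequality as in channel resolvability (Hayashi, 2006) for the upper bound, we get

$$N\mathcal I-\log m\ \le\ B\ \le\ E\log(1+\ell_S/m)\ \le\ t^{-1}m^{-t}e^{N(t\mathcal I+O(t^2))},\qquad 0<t\le1.$$

Also $B-\log(5/\kappa)\le B^\circ\le B$, by Appendix D and Gibbs' inequality. Put $N^*=(\log m)/\mathcal I$. Corollary 5, with $t$ and $\varepsilon$ small, now shows the following on average over $S$, for each fixed $\eta>0$.

- If $N\le(1-\eta)N^*$, the largest gain of any unbiased estimator of $F$ tends to zero.
- If $N\ge(1+\eta)N^*$, some unbiased estimator removes a fixed fraction of the variance of $R$.

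Leading-order theory promises the same variance reduction $4C^2/N$ on both sides of this threshold.

## 5. Discussion

For binary outcomes with probabilities bounded away from 0 and 1, the precision available from extra covariates is governed by the evidence available for their edge. The graph identifies which covariates may be added to an adjustment set. Their worth at a given sample size is then a testing question, which can be studied without examining estimators one by one.

The constants in Theorem 1 have not been optimised, and the sharp rate is proved only for the v-structure with weak additive effects. Evidence is an expected logarithm, which can be large because of rare data sets. A large gain therefore need not give a test with high power. The estimator in Theorem 1(b) sums over arrangements of the outcomes and may be expensive to compute.

Both reductions use the fact that $Y$ is binary. For other outcomes an edge can change the distribution of $Y$ without changing its mean, so an extension would need a different null hypothesis or a richer target.

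## Appendix A. The pair score of an estimator

We prove Lemma 3. Put $D=R-T$, so that $E[D]=-b$ and

$$\mathcal G/N^2=2\operatorname{Cov}(R,D)-V[D]-b^2 .$$

**The covariance.** Define

$$\varphi_c(z,y)=\sum_{i\in c}\big(E[D\mid O_i=(z,y)]-E[D]\big).$$

Then $\operatorname{Cov}(R,D)=\sum_c(\lambda_c/n_c)\operatorname{Cov}(Y,\varphi_c(Z,Y))$. Differentiating the likelihood gives $-\partial_cb=E[\varphi_c(Z,1)-\varphi_c(Z,0)]$.

Let $\psi_c(z)=(1-q_c)\varphi_c(z,1)+q_c\varphi_c(z,0)$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu_w)$. Substituting $\mu_c=q_c+f_c$,

$$\operatorname{Cov}(Y,\varphi_c)=E\big[\mu_c(1-q_c)\varphi_c(Z,1)-(1-\mu_c)q_c\varphi_c(Z,0)\big]=\langle f_c,\psi_c\rangle-q_c(1-q_c)\,\partial_cb .$$

Therefore

$$\frac{\mathcal G-\mathcal S}{N^2}=2\sum_c\frac{\lambda_c}{n_c}\langle f_c,\psi_c\rangle-V[D].\tag{A.1}$$

**Averaging over subsamples.** Suppose that cell $c$ has $m_c\ge(1+\varepsilon)n_c$ observations. Let $\tilde D$ be the average of $D$ over all ordered selections of $n_c$ of them in every cell. We claim that, for $i\in c$,

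$$E[\tilde D\mid O_i]-E[D]=\frac{\varphi_c(O_i)}{m_c},\qquad V[\tilde D]\le V[D],\qquad\sum_iE\,V[\tilde D\mid O_{-i}]\le\frac{V[D]}{\varepsilon},\tag{A.2}$$

where the sum is over all observations and $O_{-i}$ denotes all but the $i$th.

We may take $D$ symmetric within cells, since symmetrising preserves $\tilde D$ and $\varphi_c$ and cannot increase the variance. The first identity is then immediate.

For the others we use the orthogonal decomposition of Hoeffding (1948), as in Efron and Stein (1981). Let $v_k$ be the total variance of the components of $D$ which involve $k_c$ observations from each cell $c$, and let $|k|=\sum_ck_c$. A given set of this type is selected with probability $\prod_c\binom{n_c}{k_c}/\binom{m_c}{k_c}$. The corresponding variance for $\tilde D$ is therefore

$$\tilde v_k=v_k\prod_c\binom{n_c}{k_c}\Big/\binom{m_c}{k_c}\le v_k(1+\varepsilon)^{-|k|}.$$

The last sum in (A.2) equals $\sum_k|k|\tilde v_k$, and $j(1+\varepsilon)^{-j}\le1/\varepsilon$ for all $j$. This proves (A.2).

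**The score.** Take $m_c=n_c+e_w\le2N_w$. Fix one observation $i$ in cell $c$, and let $V_c=E\,V[\tilde D\mid O_{-i}]$. By (A.2), $\sum_cm_cV_c\le V[D]/\varepsilon$. Replace the covariate of this observation and flip its outcome:

$$d_c(z,z')=\tilde D\big(O_i\leftarrow(z,1-Y_i)\big)-\tilde D\big(O_i\leftarrow(z',1-Y_i)\big).$$

The flipped outcome is independent of $O_{-i}$ and equals 1 with probability $1-q_c$. So $E[d_c(z,z')]=\{\psi_c(z)-\psi_c(z')\}/m_c$, and

$$L_c(d_c)=2\langle f_c,\psi_c\rangle/m_c .$$

For a fresh $Z$, the law of $(Z,1-Y_i)$ has density at most $1/\kappa$ with respect to that of $O_i$. Hence

$$Q_c(d_c)\le2E\Big[\big\{\tilde D(O_i\leftarrow(Z,1-Y_i))-E[\tilde D\mid O_{-i}]\big\}^2\Big]\le2V_c/\kappa .$$

Set $a=\varepsilon\kappa^3/2$ and $\delta_c=aN^2\lambda_cm_c\,d_c/(n_cN_w)$. Then

$$\sum_cN_wL_c(\delta_c)=2aN^2\sum_c\frac{\lambda_c}{n_c}\langle f_c,\psi_c\rangle,$$

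$$\frac12\sum_cN_wQ_c(\delta_c)\le\frac{a^2N^2}{\kappa}\sum_c\frac{N_wm_c}{n_c^2}\,m_cV_c\le\frac{2a^2N^2}{\varepsilon\kappa^3}V[D]=aN^2V[D].$$

With (A.1), these give $\mathcal A\ge a(\mathcal G-\mathcal S)$. ∎

**Unbiased estimators.** If $T$ is unbiased, differentiating $E[D]=0$ along bounded perturbations of $\mu_c$ shows that

$$\varphi_c(z,1)=\varphi_c(z,0)\quad\text{for almost all }z.\tag{A.3}$$

Perturbing $\nu_w$ then gives $\varphi_{w0}+\varphi_{w1}=0$. In a v-structure with equal arms and $f_0=-f_1$, it follows that $\operatorname{Cov}(R,D)=0$ for the target $F$. No gain is possible there, as stated after Theorem 1.

## Appendix B. The pair score of a test

We prove Lemma 4. Adding the deficit to $\Lambda$, we may assume that its permutation average is exactly 1. We may also average $\Lambda$ over relabellings of whole observations within cells. This keeps it exact and, by Jensen's inequality, does not reduce its evidence.

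**Revealing the outcomes.** Given all covariates and the outcome total of each cell, $\Lambda$ is the density of a law $\Pr_\Lambda$ on arrangements of the outcomes, relative to the uniform law. We factorise it sequentially (Dawid, 1984), revealing the outcomes cell by cell and one at a time.

Consider the step at which $\ell$ observations of cell $c$ remain, and label them $1,\dots,\ell$. Let $\bar y$ be their mean outcome. Let $p_j$ be the probability that $Y_j=1$ under $\Pr_\Lambda$, given the revealed outcomes. If those outcomes have probability zero, take $p_j=\bar y$. Put

$$\rho_j=\begin{cases}p_j/\bar y,&Y_j=1,\\(1-p_j)/(1-\bar y),&Y_j=0.\end{cases}$$

Then $\Lambda$ is the product of the factors $\rho_1$ over all steps. By symmetry, $\rho_1,\dots,\rho_\ell$ have the same law under $P$. Steps with $\ell=1$ contribute the factor 1, so assume $\ell\ge2$.

**A quadratic bound.** For $0<\bar y<1$ define

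$$\alpha_j=\sqrt{p_j/\bar y},\quad\beta_j=\sqrt{(1-p_j)/(1-\bar y)},\quad\Delta_j=\alpha_j-\beta_j,\quad\gamma_j=\bar y\alpha_j+(1-\bar y)\beta_j .$$

Then $\sqrt{\rho_j}=\gamma_j+(Y_j-\bar y)\Delta_j$ and $1-\gamma_j^2=\bar y(1-\bar y)\Delta_j^2$. Using $\log\rho\le2(\sqrt\rho-1)$ and $2(1-\gamma)\ge1-\gamma^2$, we obtain

$$\log\rho_j\le2(Y_j-\bar y)\Delta_j-\bar y(1-\bar y)\Delta_j^2 .$$

For $\bar y\in\{0,1\}$ this holds with $\Delta_j=0$.

Now average over $j$. Bound the mean of $\Delta_j^2$ below by the empirical variance, and write the empirical variance and covariance as sums over pairs. With $d=\Delta_1-\Delta_2$, symmetry gives

$$E\log\rho_1\le\big(1-\tfrac1\ell\big)\,E\big[(Y_1-Y_2)d-\tfrac12\bar y(1-\bar y)d^2\big].\tag{B.1}$$

**Removing the two outcomes.** The quantity $d$ depends on $Y_1,Y_2$ only through $Y_1+Y_2$. Let $d_{c\ell}$ be its value when that sum is replaced by 1. As a function of $(Z_1,Z_2)$ it is bounded and antisymmetric, and it is otherwise computed from the other observations. It agrees with $d$ when $Y_1\ne Y_2$, so

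$$E[(Y_1-Y_2)d]=L_c(d_{c\ell}).$$

For the quadratic term, condition on all covariates, on all outcomes other than these $\ell$, and on $\bar y$. This fixes $d$. Exchanging two of the $\ell$ outcomes changes the probability of an arrangement under $P$ by a factor of at most $\kappa^{-2}$. So each $Y_j$ equals 1 with conditional probability at most $\kappa^{-2}\bar y$, and 0 with conditional probability at most $\kappa^{-2}(1-\bar y)$. The conditional probability that $Y_1\ne Y_2$ is therefore at most

$$2\kappa^{-2}\min\{\bar y,1-\bar y\}\le4\kappa^{-2}\bar y(1-\bar y).$$

If instead we condition on everything except $Y_1,Y_2$, then $d_{c\ell}$ is fixed and $Y_1\ne Y_2$ has probability at least $\kappa$. Hence

$$E[\bar y(1-\bar y)d^2]\ge\tfrac14\kappa^2E\big[d_{c\ell}^2\,1\{Y_1\ne Y_2\}\big]\ge\tfrac14\kappa^3Q_c(d_{c\ell}).$$

**Summing the steps.** With $a=\kappa^3/4$, (B.1) yields

$$\mathcal E\le\sum_c\sum_{\ell=2}^{n_c}\big(1-\tfrac1\ell\big)\big\{L_c(d_{c\ell})-\tfrac a2Q_c(d_{c\ell})\big\}.$$

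Take $\delta_c=(a/N_w)\sum_\ell(1-1/\ell)\,d_{c\ell}$. The weights $(1-1/\ell)/N_w$ sum to at most 1, so convexity of $Q_c$ gives $\mathcal A\ge a\mathcal E$. ∎

## Appendix C. The sharp exchange rate

We prove Theorem 6. Expectations now include the prior, and $A$ denotes constants depending only on $\kappa,r_0,r_1$. Give observation $i$ the weight $s_i=1/r_1$ if exposed and $s_i=-1/r_0$ otherwise, so that $R=n^{-1}\sum_is_iY_i$. Put

$$h=\frac1{r_0}+\frac1{r_1},\qquad J=\frac{r_0}{\sigma_0^2}+\frac{r_1}{\sigma_1^2},\qquad g_k=E\big\|E[f\mid k\text{ blocks}]\big\|^2,$$

with the norm of $L^2(\nu)$. Posterior means of $f$ are bounded by $\omega$ and integrate to zero under $\nu$. They form a martingale, so new data increase the mean squared norm by the mean squared norm of the change.

**The evidence.** By the chain rule, an observation in arm $x$ adds $E\,\mathrm{KL}\{\mathrm{Ber}(q_x+m(Z))\,\|\,\mathrm{Ber}(q_x)\}$ to the expected log Bayes factor, where $m$ is the preceding posterior mean. By Taylor's theorem the divergence equals $m(Z)^2/\{2u(1-u)\}$ for some $u$ within $\omega$ of $q_x$. Thus

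$$(1+A\omega)^{-1}Jg_k/2\le\Delta B_k\le(1+A\omega)Jg_{k+1}/2 .\tag{C.1}$$

Let $G_n=H_nV[R]/N$ be the largest prior mean reduction in variance. Write $n_-=\lfloor(1-\varepsilon)n\rfloor$ and $n_+=\lceil(1+\varepsilon)n\rceil$. Since $Nh/(nV[R])=\varrho nJ$, the theorem follows from (C.1) and

$$\frac{1-\varepsilon}{1+A\omega^2/\varepsilon}\,h\,g_{n_-+1}\ \le\ nG_n\ \le\ (1+2\varepsilon)\big(1+A\omega/\sqrt\varepsilon\big)^2\,h\,g_{n_+}.\tag{C.2}$$

**The covariances.** Let $I,I'$ be disjoint sets of at most $r_0+r_1$ observations each. Let $m$ be the posterior mean given some other data. Let $m+\Delta^I$ and $m+\Delta^{I'}$ be the posterior means after adding $I$ and $I'$ respectively. Write $\mathsf L_Iu=\sum_{i\in I}s_iu(Z_i)$. We claim that

$$\Big|E\big[\mathsf L_I(m+\Delta^{I'})\;\mathsf L_{I'}(m+\Delta^I)\big]\Big|\le A\omega^2\big(E\|\Delta^I\|^2\,E\|\Delta^{I'}\|^2\big)^{1/2}.\tag{C.3}$$

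Integrating over the covariates of $I$ or of $I'$ removes every term except $E[\mathsf L_I\Delta^{I'}\,\mathsf L_{I'}\Delta^I]$. Condition on the other data and on the covariates of both sets. The two factors are then centred functions of the outcomes in $I'$ and in $I$ respectively.

The joint probability of two outcome patterns, minus the product of their probabilities, is the posterior covariance of their likelihoods. Each likelihood varies with $f$ by at most $A\omega$ and is at least $1/A$. So the joint probability is within a factor $1\pm A\omega^2$ of the product. The Cauchy–Schwarz inequality now gives (C.3).

**The lower bound.** For $k\le n$ and each block $j\le k$, let $m_j$ be the posterior mean given the other $k-1$ of the first $k$ blocks. Put

$$a_j=\mathsf L_{\text{block }j}\,m_j,\qquad T=R-\frac tn\sum_{j\le k}a_j .$$

The weights in a block sum to zero, so $T$ is unbiased on all of $\mathcal P$.

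Under the prior, $a_j$ has covariance $hg_{k-1}$ with the weighted outcomes of its own block, and zero with those of other blocks. Also $E[a_j^2]=hg_{k-1}$. By (C.3),

$$n^2E\big(V[R]-V[T]\big)\ge2tkhg_{k-1}-t^2\big\{khg_{k-1}+A\omega^2k^2(g_{k-1}-g_{k-2})\big\}.$$

We may assume $g_{n_-+1}>0$. For $n_-+3\le k\le n$, optimising over $t$ gives

$$n^2G_n\ge kh\Big\{\frac1{g_{k-1}}+A\omega^2k\,\frac{g_{k-1}-g_{k-2}}{g_{k-1}^2}\Big\}^{-1}.$$

The last fraction is at most $1/g_{k-2}-1/g_{k-1}$, so its sum over this range is at most $1/g_{n_-+1}$. The range contains at least $\varepsilon n/2$ integers. For one of them the fraction is therefore at most $2/(\varepsilon n\,g_{n_-+1})$, which proves the left side of (C.2).

**The upper bound.** Let $T$ be unbiased, $D=R-T$ and $v=E[D^2]$, which we may assume finite. By telescoping, there is an integer $k\in[(1+\varepsilon/2)n,\,n_+]$ with

$$g_k-g_{k-2}\le4g_{n_+}/(\varepsilon n).$$

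Form $\tilde D$ on $k$ blocks as in Appendix A. Then (A.2) holds for each $f$, with $\varepsilon/2$ in place of $\varepsilon$. For observation $i$ in arm $x$, let

$$\tilde D^{(i)}=q_x\tilde D(Y_i\leftarrow1)+(1-q_x)\tilde D(Y_i\leftarrow0),\qquad\nabla_i=\tilde D(Y_i\leftarrow1)-\tilde D(Y_i\leftarrow0),$$

and let $m_i=E[f\mid O_{-i}]$. By (A.2) and (A.3),

$$n\,E[RD]=\sum_is_iE[f(Z_i)\tilde D^{(i)}]=\sum_is_iE[m_i(Z_i)\tilde D^{(i)}].$$

The second equality holds because $\tilde D^{(i)}$ depends only on $(O_{-i},Z_i)$, and $Z_i$ is independent of $(f,O_{-i})$. Given $(f,O_{-i},Z_i)$, the mean of $\tilde D$ is $\tilde D^{(i)}+f(Z_i)\nabla_i$. Therefore

$$n\,E[RD]=E\Big[\tilde D\sum_is_im_i(Z_i)\Big]-\sum_is_iE\big[m_i(Z_i)f(Z_i)\nabla_i\big].$$

For the first term, $E[\tilde D^2]\le v$, and (C.3) gives

$$E\Big[\Big\{\sum_is_im_i(Z_i)\Big\}^2\Big]\le khg_k+A\omega^2k^2(g_k-g_{k-2})\le khg_{n_+}(1+A\omega^2/\varepsilon).$$

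For the second, the outcome probabilities lie in $[\kappa/2,1-\kappa/2]$, so (A.2) gives $\sum_iE[\nabla_i^2]\le Av/\varepsilon$. Applying Cauchy–Schwarz to both terms,

$$n\,E[RD]\le\sqrt{v\,khg_{n_+}}\,\big(1+A\omega/\sqrt\varepsilon\big).$$

The prior mean reduction in variance is $2E[RD]-v$. Maximising over $v$ and using $k\le(1+2\varepsilon)n$ proves the right side of (C.2). ∎

## Appendix D. Biased estimators and inexact tests

**The shrinkage term.** We prove the second part of Corollary 5 by the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Truncating $T$ to the range of the target does not increase its error, so we may take it bounded.

Let $\pi$ be the density of the shift in cell $c$, and let $\zeta_c=\{q_c(1-q_c)\pi\}'/\pi$, with the derivative taken in the shift. Given the rest of the prior, the $\zeta_c$ are independent and centred, and $E[\zeta_c^2]\le2+I/8$. For a scalar target,

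$$\frac{E[\mathcal S]}{N^2}=E\Big[2b\sum_c\frac{\lambda_c}{n_c}\zeta_c-b^2\Big]\le\sum_c\frac{\lambda_c^2}{n_c^2}E[\zeta_c^2].$$

Since $|\lambda_c|/n_c\le1/(\kappa N)$, each cell contributes at most $(2+I/8)/\kappa^2$ to $E[\mathcal S]$. For the pair, each cell enters only one coordinate. Theorem 1(a) completes the proof. ∎

**Normalising a score.** For $P\in\mathcal P_\kappa$, let $P^0$ be the null law with the same $\nu_w$ and $q_c$. Suppose that $\Lambda\ge0$ has mean at most 1 under $P^0$. Its permutation average $\bar\Lambda$ has the same mean, and depends only on the covariates and the cell totals $S_c$. Gibbs' inequality gives

$$E_P\log\bar\Lambda\le\sum_cI\big(S_c;\ \text{covariates of cell }c\big).$$

The total $S_c$ is integer valued with variance at most $n_c/4$, so its entropy is at most $\frac12\log\{2\pi e(n_c/4+1/12)\}\le\frac12\log(2\pi e\,n_c/3)$.

Given the covariates, $S_c$ is a sum of independent Bernoulli variables with variance $\sigma^2\ge n_c\kappa/2$. Its characteristic function is bounded in modulus by $e^{-2\sigma^2t^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion no value has probability above $\sqrt{\pi/8}/\sigma$, so the conditional entropy is at least $\frac12\log(4n_c\kappa/\pi)$.

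The difference of these two bounds is at most $\frac12\log(5/\kappa)$. The exact test $\Lambda/\bar\Lambda$, with $0/0=1$, therefore loses at most this much evidence per cell. ∎
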